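\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,theorem}
\theorembodyfont{\rmfamily}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Corr}{\operatorname{Corr}}
\def\fH{{\cal H}}
\def\fK{{\cal K}}

\begin{document}
\title{Skew information, entropy and an uncertainty relation for arbitrary observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncertainty relation for the skew information claimed by S.Luo and Q.Zhang is known to be false. We prove that it holds for any two selfadjoint matrices once its right hand side is multiplied by an explicit factor, which depends on the von Neumann entropy and on the norm and the expectation of the commutator. This factor is optimal. For any number of pairs of selfadjoint matrices, with no commutation relations assumed, we prove that a weighted sum of the logarithmic violations of the relation, taken in its sum form, is at most the entropy. The weights are the squared expectations of the commutators divided by the squared norm of the matrix of all commutators. The leading coefficient is optimal, and the constant inside the logarithm is optimal up to a factor $2e$. The same argument gives a lower bound on the entanglement cost of every finite dimensional bipartite state.
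\end{abstract}

\section{Introduction}

The skew information $I(\rho;A)=-\frac12\Tr[\rho^{1/2},A]^2$ was introduced by E.P.Wigner and M.M.Yanase \cite{WY}. It is convex in $\rho$, as is its extension by F.J.Dyson \cite{Lie}, and it is regarded as the quantum part of the variance. It is therefore natural to ask whether this part alone obeys the uncertainty principle. S.Luo and Q.Zhang \cite{LZ} claimed that
\begin{equation}\label{LZ}
I(\rho;A)I(\rho;B)-\Corr(\rho;A,B)^2\ge\tfrac14|\Tr\rho[A,B]|^2,
\end{equation}
where $\Corr$ is the real symmetric bilinear form of $I$. This would imply the sum form $I(\rho;A)+I(\rho;B)\ge|\Tr\rho[A,B]|$. K.Yanagi, S.Furuichi and K.Kuriyama \cite{YFK} gave a counter-example, and obtained a valid relation by adding a multiple of the variance to the skew information. The later relations in \cite{Luo,Yan} also bring the variance back.

For position and momentum it is known that the entropy can take the place of the variance. L.Lafleche \cite{Laf} bounded their skew information from below by a Schatten norm of $\rho$. Sharp bounds in terms of $S(\rho)=-\Tr\rho\log\rho$ follow from the work of S.Beigi and S.Rahimi-Keshari \cite{BR} for one mode, and from that of G.Adesso \cite{Ade} and of S.Beigi and H.Mehrabi \cite{BM} for many modes. These results rest on the canonical commutation relations, whereas (\ref{LZ}) concerns arbitrary observables.

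In this paper we treat arbitrary observables on a finite dimensional space. For two observables we find the optimal entropy factor which makes (\ref{LZ}) true (Theorem \ref{two}). Our main result, Theorem \ref{many}, states that any pairs $(A_1,B_1),\dots,(A_n,B_n)$ satisfy
\begin{equation}\label{intro}
\sum_{\alpha=1}^n\frac{r_\alpha^2}{h^2}\log_+\frac{r_\alpha}{8\{I(\rho;A_\alpha)+I(\rho;B_\alpha)\}}\le S(\rho),
\qquad r_\alpha\equiv|\Tr\rho[A_\alpha,B_\alpha]|,
\end{equation}
where $h$ is the operator norm of the block matrix formed by all commutators of the $2n$ observables. Thus each large violation of the sum form costs entropy, and the costs add up. Different pairs need not commute, and the constants depend neither on $n$ nor on the dimension. For canonical observables \cite{Ade} gives a better constant inside the logarithm, with the same leading term.

Two ideas in the proof of (\ref{intro}) have precedents. Adesso \cite{Ade} takes second variations at a minimizing pure state and reduces them to pairs of Schmidt coefficients by means of the canonical commutation relations. Estimating an entropy through successive weak observations is familiar in classical probability \cite{GSV,Eld}. We vary an ensemble by weak measurements on the purifying system. What replaces the canonical relations is Lemma \ref{dist}, which bounds the disturbance caused by these measurements in terms of $h$ alone.

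\section{Preliminaries}

All Hilbert spaces are finite dimensional, logarithms are natural, and $\log_+x\equiv\max\{\log x,0\}$. The variance is denoted by $V_\rho(A)$. We fix $1<p<\infty$ and $p^*$ with $\frac1p+\frac1{p^*}=1$. A density matrix $\rho$ on $\fH$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and matrix elements refer to a corresponding orthonormal eigenbasis. We put $\lambda_{d+1}\equiv0$ and $\Delta_k\equiv\lambda_k-\lambda_{k+1}$.

\begin{Def}
Let $\kappa_p(x,y)\equiv(x^{1/p}-y^{1/p})(x^{1/p^*}-y^{1/p^*})$. For selfadjoint $A$ and $B$ we set
\[
\Corr_p(\rho;A,B)\equiv\operatorname{Re}\Tr\left(\rho AB-\rho^{1/p}A\rho^{1/p^*}B\right)
=\frac12\sum_{a,b}\kappa_p(\lambda_a,\lambda_b)A_{ab}B_{ba}.
\]
The Wigner-Yanase-Dyson information is $I_p(\rho;A)\equiv\Corr_p(\rho;A,A)$, so that $I=I_2$. With the increasing bijection $g(x)\equiv(x+1)\log(x+1)-x\log x$ of $[0,\infty)$, we define $\varphi_p$ by
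\[
\varphi_p(g(x))\equiv\kappa_p(x+1,x).
\]
For example, $\varphi_2(g(x))=(\sqrt{x+1}-\sqrt x)^2$.
\end{Def}

\begin{Lem}\label{phi}
\begin{itemize}
\item[(1)] $\varphi_p$ is continuous, positive, decreasing and convex. We have $\varphi_p(0)=1$ and $e^s\varphi_p(s)\to e/(pp^*)$ as $s\to\infty$.
\item[(2)] $I_p(\rho;A)\ge\frac4{pp^*}I_2(\rho;A)$.
\end{itemize}
\end{Lem}
{\it Proof} :
(1) Put $x=1/(e^{2u}-1)$ with $u>0$, and $s=g(x)$. Then
\[
\varphi_p(s)=\frac2{\coth(u/p)+\coth(u/p^*)},\qquad\frac{ds}{du}=-\frac u{\sinh^2u},
\]
and hence
\[
-\varphi_p'(s)=\frac2u\left\{\frac1p\sinh^2\frac u{p^*}+\frac1{p^*}\sinh^2\frac up\right\}.
\]
This is positive and increasing in $u$, so it is decreasing in $s$. As $u\to0$ we have $\varphi_p(s)\sim2u/(pp^*)$ and $e^s\sim e/(2u)$.

(2) Put $\tau=\frac1p-\frac1{p^*}$. Comparing power series, we get
\[
\kappa_p(e^u,e^{-u})=2(\cosh u-\cosh\tau u)\ge2(1-\tau^2)(\cosh u-1)=\frac4{pp^*}\kappa_2(e^u,e^{-u}).
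\]
By homogeneity and continuity, $\kappa_p\ge\frac4{pp^*}\kappa_2$ everywhere. \hfill\qed

\begin{Lem}\label{hankel}
For any density matrix $\rho$, we have
\[
\sum_{k:\,\Delta_k>0}k\Delta_k\,g\!\left(\frac{\lambda_{k+1}}{\Delta_k}\right)\le S(\rho).
\]
\end{Lem}
{\it Proof} :
We have $\Delta_kg(\lambda_{k+1}/\Delta_k)=\lambda_k\log\lambda_k-\lambda_{k+1}\log\lambda_{k+1}-\Delta_k\log\Delta_k$. By summation by parts, the left hand side equals $-S(\rho)-\sum_kk\Delta_k\log\Delta_k$. Put $\pi(a,b)=\Delta_{a+b-1}$ for $a,b\ge1$, where $\Delta_k=0$ for $k>d$. This is a probability distribution whose two marginals are both $(\lambda_a)$. Its Shannon entropy is $-\sum_kk\Delta_k\log\Delta_k$, which is at most $2S(\rho)$ by subadditivity. \hfill\qed

\section{Uncertainty relation for two observables}

For position and momentum, reductions to consecutive eigenvalues were used in \cite{GWK,DTG,BR}. The first inequality below is such a reduction for an arbitrary pair.

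\begin{The}\label{two}
Let $A$ and $B$ be selfadjoint and let $\rho$ be a density matrix. Let $P_k$ be the projection onto the first $k$ eigenvectors of $\rho$, and put $c_k\equiv-i\Tr P_k[A,B]$. Then
\begin{equation}\label{spec}
I_p(\rho;A)I_p(\rho;B)-\Corr_p(\rho;A,B)^2\ge\frac14\left\{\sum_{k=1}^{d-1}|c_k|\,\kappa_p(\lambda_k,\lambda_{k+1})\right\}^2.
\end{equation}
If $r\equiv|\Tr\rho[A,B]|>0$ and $h\equiv\|[A,B]\|$, then
\begin{equation}\label{ent}
I_p(\rho;A)I_p(\rho;B)-\Corr_p(\rho;A,B)^2\ge\frac{r^2}4\,\varphi_p\!\left(\frac{hS(\rho)}r\right)^2.
\end{equation}
\end{The}
{\it Proof} :
Put $T=(A+iB)/\sqrt2$. Then $[T,T^*]=-i[A,B]$, and we have
\[
c_k=\sum_{a\le k<b}\left(|T_{ab}|^2-|T_{ba}|^2\right),\qquad
I_p(\rho;A)+I_p(\rho;B)=\sum_{a<b}\kappa_p(\lambda_a,\lambda_b)\left(|T_{ab}|^2+|T_{ba}|^2\right).
\]
For $a<b$, each factor of $\kappa_p(\lambda_a,\lambda_b)$ is a telescoping sum of nonnegative terms. Dropping the cross terms gives $\kappa_p(\lambda_a,\lambda_b)\ge\sum_{a\le k<b}\kappa_p(\lambda_k,\lambda_{k+1})$. Therefore
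\begin{equation}\label{sum}
I_p(\rho;A)+I_p(\rho;B)\ge\sum_k|c_k|\,\kappa_p(\lambda_k,\lambda_{k+1}).
\end{equation}
Let $\Gamma$ be the Gram matrix of $(A,B)$ for $\Corr_p$. Applying a real $2\times2$ matrix $M$ of determinant one to $(A,B)$ does not change $[A,B]$, and turns the left hand side of (\ref{sum}) into $\Tr M\Gamma M^{T}$. The infimum over $M$ is $2\sqrt{\det\Gamma}$, which proves (\ref{spec}).

Since $\rho=\sum_k\Delta_kP_k$, the number $r'\equiv\sum_k|c_k|\Delta_k$ is at least $r$. For $\Delta_k>0$, homogeneity gives $\kappa_p(\lambda_k,\lambda_{k+1})=\Delta_k\varphi_p(s_k)$ with $s_k=g(\lambda_{k+1}/\Delta_k)$. We use Jensen's inequality, then $|c_k|\le hk$ and Lemma \ref{hankel}, and obtain
\[
\sum_k|c_k|\Delta_k\varphi_p(s_k)\ge r'\varphi_p\!\left(\frac1{r'}\sum_k|c_k|\Delta_ks_k\right)
\ge r'\varphi_p\!\left(\frac{hS(\rho)}{r'}\right)\ge r\,\varphi_p\!\left(\frac{hS(\rho)}r\right).
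\]
Thus (\ref{ent}) follows from (\ref{spec}). \hfill\qed

For a pure state, (\ref{ent}) is Schr\"odinger's uncertainty relation. The counter-example of \cite{YFK} has $p=2$, $\rho={\rm diag}(\frac34,\frac14)$ and $|c_1|=2$, and both sides of (\ref{spec}) are equal to $(7-4\sqrt3)/4$. More generally we have the following.

\begin{Prop}\label{opt}
For every $\rho$ and all real $c_1,\dots,c_{d-1}$, some pair $A,B$ with these values of $c_k$ gives equality in (\ref{spec}). If (\ref{ent}) holds in all dimensions with a continuous function $\varphi\ge0$ in place of $\varphi_p$, then $\varphi\le\varphi_p$.
\end{Prop}
{\it Proof} :
Let $T_{k,k+1}=\sqrt{c_k}$ if $c_k\ge0$ and $T_{k+1,k}=\sqrt{-c_k}$ if $c_k<0$, and let all other entries vanish. Then (\ref{sum}) is an equality. Since $T_{ab}T_{ba}=0$, the matrix $\Gamma$ is scalar, so (\ref{spec}) is an equality too.

Now fix $x>0$, and take $c_k=\min\{k,d-k\}$ and $\lambda_k$ proportional to $(x/(x+1))^k$. Then $[T,T^*]$ is diagonal with $h=1$, and $s_k=g(x)$ for $k<d$. Hence
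\begin{equation}\label{example}
I_p(\rho;A)=I_p(\rho;B)=\tfrac r2\,\varphi_p(g(x)),\qquad\Corr_p(\rho;A,B)=0.
\end{equation}
As $d\to\infty$ we have $r\to1$ and $S(\rho)\to g(x)$. It follows that $\varphi(g(x))\le\varphi_p(g(x))$. \hfill\qed

\section{Uncertainty relation for many observables}

Applied to $n$ pairs separately, Theorem \ref{two} allows each pair to use the whole of $S(\rho)$. We now show that the pairs have to share it.

\begin{Def}
For selfadjoint $X_1,\dots,X_N$ on $\fH$, we denote by $h(X_1,\dots,X_N)$ the operator norm of the selfadjoint block matrix $([X_j,X_k])_{j,k=1}^N$ on $\mathbb C^N\otimes\fH$.
\end{Def}

This number plays the role of Planck's constant. We have $h(A,B)=\|[A,B]\|$. It does not increase when observables are deleted, and it is invariant under real orthogonal transformations of the family. For a union of families which commute with each other, it is the maximum over these families.

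\begin{The}\label{many}
Let $A_1,B_1,\dots,A_n,B_n$ be selfadjoint with $h\equiv h(A_1,B_1,\dots,A_n,B_n)>0$. For any density matrix $\rho$, put $r_\alpha\equiv|\Tr\rho[A_\alpha,B_\alpha]|$. Then
\begin{equation}\label{main}
\sum_{\alpha:\,r_\alpha>0}\frac{r_\alpha^2}{h^2}\log_+\frac{r_\alpha}{2pp^*\{I_p(\rho;A_\alpha)+I_p(\rho;B_\alpha)\}}\le S(\rho).
\end{equation}
\end{The}

We shall deduce this from an inequality on a bipartite space $\fK\otimes\fH$. Below, $L_j$ and $R_j$ are selfadjoint matrices on $\fK$ and $\fH$ respectively, and we omit tensor products with the identity. Extending the observables by zero, we may assume $\dim\fK=\dim\fH$. A unit vector then has a Schmidt decomposition $\psi=\sum_a\sqrt{\lambda_a}\,e_a\otimes f_a$ with orthonormal bases $(e_a)$ and $(f_a)$. We write $\langle O\rangle_\psi\equiv\langle\psi,O\psi\rangle$ and $\widetilde L\equiv L-\langle L\rangle_\psi$, and we define
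\[
E(\psi)\equiv-\sum_a\lambda_a\log\lambda_a,\qquad
U_\psi(L)\equiv\sum_{a,b}\frac{2\lambda_a\lambda_b}{\lambda_a+\lambda_b}|\langle e_a,\widetilde Le_b\rangle|^2.
\]
Terms with $\lambda_a=\lambda_b=0$ are always omitted.

We need three lemmas. The first shows that a weak measurement of $L$ lowers $E$ at a rate of at least $2U_\psi(L)$.

\begin{Lem}\label{weak}
Fix $\psi$ and a selfadjoint $L$ on $\fK$. For small $\varepsilon$ put
\[
M_\pm\equiv\tfrac1{\sqrt2}\left(\cos\varepsilon\widetilde L\pm\sin\varepsilon\widetilde L\right),\qquad
\pi_\pm\equiv\|M_\pm\psi\|^2,\qquad\psi_\pm\equiv M_\pm\psi/\sqrt{\pi_\pm}.
\]
Then $\pi_++\pi_-=1$, and the following hold.
\begin{itemize}
\item[(1)] For any matrix $Z$ on $\fK\otimes\fH$,
\[
\sum_\pm\pi_\pm\langle Z\rangle_{\psi_\pm}=\langle Z\rangle_\psi-\frac{\varepsilon^2}2\langle[L,[L,Z]]\rangle_\psi+O(\varepsilon^4).
\]
If $Z$ acts on $\fH$ only, the left hand side is exactly $\langle Z\rangle_\psi$.
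\item[(2)] $\sum_\pm\pi_\pm E(\psi_\pm)\le E(\psi)-2\varepsilon^2U_\psi(L)+O(\varepsilon^3)$.
\end{itemize}
\end{Lem}
{\it Proof} :
We have $\sum_\pm M_\pm ZM_\pm=\frac12\sum_\pm e^{\pm i\varepsilon L}Ze^{\mp i\varepsilon L}$, which gives $\pi_++\pi_-=1$ and (1).

Let $\rho$ and $\rho_\pm$ be the reduced states of $\psi$ and $\psi_\pm$ on $\fH$. From $M_\pm^2=\frac12(1\pm\sin2\varepsilon\widetilde L)$ we get $\pi_\pm=\frac12+O(\varepsilon^3)$ and
\[
\rho_\pm=\rho\pm2\varepsilon Y+O(\varepsilon^3),\qquad\langle f_b,Yf_a\rangle=\sqrt{\lambda_a\lambda_b}\,\langle e_a,\widetilde Le_b\rangle.
\]
The states $\rho_\pm$ are supported in the range of $\rho$. On that subspace $S$ is smooth near $\rho$, so Taylor's formula applies. The linear terms cancel because $\sum\pi_\pm\rho_\pm=\rho$, and we obtain
\[
\sum_\pm\pi_\pm S(\rho_\pm)=S(\rho)-2\varepsilon^2\sum_{\lambda_a,\lambda_b>0}\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}|\langle f_b,Yf_a\rangle|^2+O(\varepsilon^3).
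\]
The quotient, read as $1/\lambda_a$ when $\lambda_a=\lambda_b$, is at least $2/(\lambda_a+\lambda_b)$. This proves (2). \hfill\qed

The second lemma shows that this rate is large when $L_1,L_2$ are good estimates of two noncommuting observables $R_1,R_2$.

\begin{Lem}\label{ur}
Put $v=\sum_{j=1}^2V_\psi(L_j-R_j)$ and $u=\sum_{j=1}^2U_\psi(L_j)$. Then
\[
|\langle[R_1,R_2]\rangle_\psi|^2\le v(u+3v).
\]
\end{Lem}
{\it Proof} :
We may assume that the four observables have mean zero. For each pair $(a,b)$ define vectors $l,y\in\mathbb C^2$ and numbers $s,q$ by
\[
l_j=\langle e_a,L_je_b\rangle,\qquad y_j=\langle f_b,R_jf_a\rangle,\qquad
s=\frac{\lambda_a+\lambda_b}2,\qquad q=\frac{\sqrt{\lambda_a\lambda_b}}s\in[0,1].
\]
All sums in this proof run over $(a,b)$. The coefficient of $e_a\otimes f_b$ in $(L_j-R_j)\psi$ is $\sqrt{\lambda_b}\,l_j-\sqrt{\lambda_a}\,y_j$, and exchanging $a$ and $b$ conjugates $l$ and $y$. Symmetrizing, we get
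\[
v=\sum s\left(\|l\|^2+\|y\|^2-2q\operatorname{Re}\langle l,y\rangle\right)=F+G,
\]
where $F\equiv\sum s(1-q^2)\|y\|^2$ and $G\equiv\sum s\|l-qy\|^2$. Also $u=\sum sq^2\|l\|^2$.

Put $V\equiv\sum s\|y\|^2$. Since $|\lambda_a-\lambda_b|=2s\sqrt{1-q^2}$, the Schwarz inequality gives
\[
|\langle[R_1,R_2]\rangle_\psi|\le\sum|\lambda_a-\lambda_b|\,|y_1||y_2|\le\sum s\sqrt{1-q^2}\,\|y\|^2\le\sqrt{FV}.
\]
From $1-q^4\le2(1-q^2)$ and $q^2y=ql-q(l-qy)$, we have
\[
V\le2F+\sum s\|q^2y\|^2\le2F+(\sqrt u+\sqrt G)^2.
\]
Finally $(\sqrt F\sqrt u+\sqrt G\sqrt F)^2\le(F+G)(u+F)$. Hence $FV\le2F^2+v(u+F)\le v(u+3v)$. \hfill\qed

The third lemma bounds the damage that the measurements do to these estimates. The individual terms contain the double commutators $[L_j,[L_j,L_k]]$, which are not bounded in terms of $h$. They can be eliminated from the sum, provided that the measurements and the errors carry the same weights.

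\begin{Lem}\label{dist}
Suppose $h(L_1,\dots,L_N)\le1$ and $h(R_1,\dots,R_N)\le1$. Let $w_j\ge0$, and let $D_j=L_j-R_j-t_j$ with real numbers $t_j$. Then
\[
-\frac12\sum_{j,k}w_jw_k[L_j,[L_j,D_k^2]]\le\sum_jw_j^2(1+D_j^2).
\]
\end{Lem}
{\it Proof} :
Write $[L_j,L_k]=iC_{jk}$ and $[R_j,R_k]=iC'_{jk}$. These matrices $C_{jk}$ and $C'_{jk}$ are selfadjoint, antisymmetric in $(j,k)$, and act on different factors. We have $[L_j,D_k]=iC_{jk}$, $[D_j,D_k]=i(C_{jk}+C'_{jk})$ and $[L_j,C_{jk}]=[D_j,C_{jk}]$. With $\{X,Y\}\equiv XY+YX$, it follows that
\[
[L_j,[L_j,D_k^2]]=i\{[D_j,C_{jk}],D_k\}-2C_{jk}^2.
\]
We expand
\[
\{[D_j,C_{jk}],D_k\}=D_jC_{jk}D_k-D_kC_{jk}D_j-C_{jk}D_jD_k+D_kD_jC_{jk}
\]
and sum against the symmetric weights $w_jw_k$. By antisymmetry the first two terms give the same contribution, and the last two may be replaced by $-\frac12\{C_{jk},[D_j,D_k]\}=-iC_{jk}(C_{jk}+C'_{jk})$. Thus
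\begin{equation}\label{identity}
-\frac12\sum_{j,k}w_jw_k[L_j,[L_j,D_k^2]]
=-\sum_{j,k}(w_jD_j)[L_j,L_k](w_kD_k)+\frac12\sum_{j,k}w_jw_k\left(C_{jk}^2-C_{jk}C'_{jk}\right).
\end{equation}
The first term on the right is at most $\sum_jw_j^2D_j^2$, because the block matrix $([L_j,L_k])$ has norm at most one. The diagonal blocks of its square are $\sum_kC_{jk}^2\le1$. Since $w_jw_k\le\frac12(w_j^2+w_k^2)$, we get $\sum_{j,k}w_jw_kC_{jk}^2\le\sum_jw_j^2$, and the same holds for $C'$. Together with $-C_{jk}C'_{jk}\le\frac12(C_{jk}^2+C_{jk}'^{\,2})$, this bounds the second term of (\ref{identity}) by $\sum_jw_j^2$. \hfill\qed

By an ensemble we mean a finitely supported probability distribution on the unit vectors of $\fK\otimes\fH$. A bar denotes the average over an ensemble. The entanglement of formation $E_F(\sigma)$ of a density matrix $\sigma$ is the minimum of $\overline E$ over the ensembles whose average state is $\sigma$.

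\begin{Prop}\label{bip}
Let $\sigma$ be a density matrix on $\fK\otimes\fH$. Suppose that $h(L_1,\dots,L_{2n})$ and $h(R_1,\dots,R_{2n})$ are at most $h>0$, and put
\[
r_\alpha\equiv|\Tr\sigma[R_{2\alpha-1},R_{2\alpha}]|,\qquad
v_\alpha(\sigma)\equiv\sum_{j=2\alpha-1}^{2\alpha}V_\sigma(L_j-R_j).
\]
Then $v_\alpha(\sigma)>0$ whenever $r_\alpha>0$, and
\begin{equation}\label{EF}
E_F(\sigma)\ge\sum_{\alpha:\,r_\alpha>0}\frac{r_\alpha^2}{h^2}\log_+\frac{r_\alpha}{4v_\alpha(\sigma)}.
\end{equation}
\end{Prop}
{\it Proof} :
After dividing the observables by $\sqrt h$ and deleting pairs, we may assume $h=1$ and $0<r_\alpha\le1$. Changing the signs of both $L_{2\alpha}$ and $R_{2\alpha}$ if necessary, we may also assume $-i\Tr\sigma[R_{2\alpha-1},R_{2\alpha}]=r_\alpha$. For a unit vector $\psi$, let $v_\alpha(\psi)$ be as above, and put
\[
\theta_\alpha(\psi)\equiv-i\langle[R_{2\alpha-1},R_{2\alpha}]\rangle_\psi,\qquad u_\alpha(\psi)\equiv U_\psi(L_{2\alpha-1})+U_\psi(L_{2\alpha}).
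\]
We call an ensemble admissible if $\overline\theta_\alpha=r_\alpha$ for all $\alpha$. Its average state need not be $\sigma$. For an admissible ensemble, Lemma \ref{ur} and the Schwarz inequality give $r_\alpha^2\le\overline v_\alpha(\overline u_\alpha+3\overline v_\alpha)$. Therefore
\begin{equation}\label{ubar}
z_\alpha\equiv\frac{\overline v_\alpha}{r_\alpha}>0,\qquad\overline u_\alpha\ge r_\alpha\left(\frac1{z_\alpha}-3z_\alpha\right).
\end{equation}

Put $\gamma(z)\equiv\frac1z-3z-\frac12$ for $0<z<\frac12$, and $\gamma(z)\equiv0$ for $z\ge\frac12$. This function is continuous, and it is positive on $(0,\frac12)$. Hence $\Phi(z)\equiv\int_z^\infty\gamma(x)\,dx$ is nonnegative, nonincreasing and continuously differentiable. For $z\le\frac12$ we have $\Phi(z)\ge\log\frac1{2z}-\frac58$. Since $\frac58<\log2$, it follows that
\begin{equation}\label{Phi}
\Phi(z)\ge\log_+\frac1{4z}\qquad(z>0).
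\end{equation}
We claim that every admissible ensemble satisfies
\begin{equation}\label{J}
J\equiv\overline E-\sum_\alpha r_\alpha^2\Phi(z_\alpha)\ge0.
\end{equation}
The vectors $(\overline E,(\overline v_\alpha),(\overline\theta_\alpha))$ of all ensembles form the convex hull of a compact subset of $\mathbb R^{2n+1}$, and this hull is compact. The admissible ones form a nonempty closed subset, on which $J$ is continuous. So $J$ attains its minimum. We fix a minimizing ensemble and put
\[
w_{2\alpha-1}=w_{2\alpha}\equiv r_\alpha\gamma(z_\alpha),\qquad W\equiv\sum_jw_j.
\]
If $W=0$, then all $z_\alpha\ge\frac12$, the minimum equals $\overline E\ge0$, and (\ref{J}) is proved.

Suppose that $W>0$. For each member $\psi$ of the ensemble, choose $j$ with probability $w_j/W$ and apply the measurement of Lemma \ref{weak} with $L=L_j$. By Lemma \ref{weak} (1) the new ensemble is admissible. We mark its quantities by a prime, and put $t=\varepsilon^2/W$. The original ensemble is finite, so the error terms below are uniform over its members. Lemma \ref{weak} (2) gives
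\begin{equation}\label{gain}
\overline E'\le\overline E-2t\sum_\alpha w_{2\alpha}\overline u_\alpha+o(t).
\end{equation}
For each member $\psi$ put $D_k=L_k-R_k-\langle L_k-R_k\rangle_\psi$. In any state produced from $\psi$, the variance of $L_k-R_k$ is at most the expectation of $D_k^2$. Let $b_\alpha$ be the average of the expectation of $D_{2\alpha-1}^2+D_{2\alpha}^2$ after the measurement. Then $\overline v_\alpha'\le b_\alpha$ and $b_\alpha=\overline v_\alpha+O(t)$. By Lemma \ref{weak} (1) and Lemma \ref{dist},
\begin{equation}\label{loss}
\sum_\alpha w_{2\alpha}(b_\alpha-\overline v_\alpha)\le t\sum_\alpha w_{2\alpha}^2(2+\overline v_\alpha)+o(t).
\end{equation}
Since $\Phi'=-\gamma\le0$, we also have
\[
-r_\alpha^2\Phi(z_\alpha')\le-r_\alpha^2\Phi(b_\alpha/r_\alpha)=-r_\alpha^2\Phi(z_\alpha)+w_{2\alpha}(b_\alpha-\overline v_\alpha)+o(t).
\]
Combining this with (\ref{gain}) and (\ref{loss}), we obtain
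\[
J'-J\le t\sum_\alpha w_{2\alpha}\left\{w_{2\alpha}(2+\overline v_\alpha)-2\overline u_\alpha\right\}+o(t).
\]
If $w_{2\alpha}>0$, then $z_\alpha<\frac12$. By $\overline v_\alpha\le z_\alpha$ and (\ref{ubar}), the expression in braces is then at most
\[
r_\alpha\left\{\gamma(z_\alpha)(2+z_\alpha)-\frac2{z_\alpha}+6z_\alpha\right\}=-r_\alpha\left(3z_\alpha^2+\frac{z_\alpha}2\right)<0.
\]
Thus $J'<J$ for small $\varepsilon>0$, which contradicts minimality. This proves (\ref{J}).

An ensemble with average state $\sigma$ is admissible, and it satisfies $0<\overline v_\alpha\le v_\alpha(\sigma)$ by (\ref{ubar}) and the concavity of the variance. Hence (\ref{J}) and (\ref{Phi}) imply (\ref{EF}). \hfill\qed

\medskip
{\it Proof of Theorem \ref{many}} :
Let $(e_a)$ be the eigenbasis of $\rho$, and take $\fK=\fH$ and $\psi=\sum_a\sqrt{\lambda_a}\,e_a\otimes e_a$. Let $R_{2\alpha-1}=A_\alpha$ and $R_{2\alpha}=B_\alpha$, and let $L_j$ be the entrywise complex conjugate of $R_j$ in this basis. The two block matrices of commutators are complex conjugates of each other, so both have norm $h$. Moreover $\langle L_j-R_j\rangle_\psi=0$, and
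\[
V_\psi(L_j-R_j)=\sum_{a,b}\left(\sqrt{\lambda_a}-\sqrt{\lambda_b}\right)^2|(R_j)_{ab}|^2=2I_2(\rho;R_j)\le\frac{pp^*}2I_p(\rho;R_j)
\]
by Lemma \ref{phi} (2). For $\sigma=|\psi\rangle\langle\psi|$ we have $E_F(\sigma)=S(\rho)$. Thus (\ref{main}) follows from (\ref{EF}). \hfill\qed

\begin{Rem}
Take $n$ tensor copies of the example (\ref{example}), with one pair on each factor, and let $d\to\infty$. Then $h=1$, $r_\alpha\to1$ and $S(\rho)\to ng(x)$. By Lemma \ref{phi} (1), the limit of the left hand side of (\ref{main}) is $n\{g(x)-\log2e+o(1)\}$ as $x\to\infty$. So, for every $n$, the left hand side cannot be multiplied by a number greater than one, whatever positive constant is put inside the logarithm. Also, $2pp^*$ cannot be replaced by a number smaller than $pp^*/e$.
\end{Rem}

\begin{Rem}
The norm $h$ can stay bounded for many overlapping pairs. Consider finitely many spins of magnitude $s$, with components $S^1_x,S^2_x,S^3_x$. For real orthonormal functions $f_1,\dots,f_n$ of the site $x$, put
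\[
A_\alpha=\sum_xf_\alpha(x)S_x^1,\qquad B_\alpha=\sum_xf_\alpha(x)S_x^2.
\]
These pairs are not canonical, and in general they do not commute with each other. Their block matrix of commutators is a compression of that of the family $(S_x^1,S_x^2)_x$, so $h\le s$ for every $n$. If $\Tr\rho S_x^3=\mu$ for all $x$, then $r_\alpha=|\mu|$, and every weight in (\ref{main}) is at least $\mu^2/s^2$.
\end{Rem}

\section{Some inequalities derived from the uncertainty relation}

We first give a form of Theorem \ref{many} in which no pairing is chosen.

\begin{Prop}
Let $X_1,\dots,X_N$ be selfadjoint and let $\rho$ be a density matrix such that $\Tr\rho[X_j,X_k]\ne0$ for some $j,k$. Put $h\equiv h(X_1,\dots,X_N)$ and $\nu\equiv h^{-2}\sum_{j<k}|\Tr\rho[X_j,X_k]|^2$. Then
\[
\sum_{j=1}^NI_p(\rho;X_j)\ge\frac{h\nu}{2pp^*}\,e^{-S(\rho)/\nu}.
\]
\end{Prop}
{\it Proof} :
Both sides are invariant under real orthogonal transformations of the family. So we may assume that the real antisymmetric matrix $(-i\Tr\rho[X_j,X_k])$ is a direct sum of a zero block and of $2\times2$ blocks with off-diagonal entries $\pm r_\alpha\ne0$. Let $I_\alpha$ be the sum of $I_p$ over the $\alpha$-th pair. The numbers $r_\alpha^2/(h^2\nu)$ sum to one. Hence (\ref{main}) and Jensen's inequality give
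\[
e^{-S(\rho)/\nu}\le\sum_\alpha\frac{r_\alpha^2}{h^2\nu}\cdot\frac{2pp^*I_\alpha}{r_\alpha}\le\frac{2pp^*}{h\nu}\sum_\alpha I_\alpha,
\]
where we used $r_\alpha\le h$. \hfill\qed

The entanglement cost of a bipartite state is given by $E_C(\sigma)=\lim_kE_F(\sigma^{\otimes k})/k$ \cite{HHT}. Sharp lower bounds on $E_F$ and $E_C$ from the variances of canonical observables were obtained in \cite{GWK,Ade,GA}. Because Proposition \ref{bip} is uniform in $n$, it gives a bound of this kind for arbitrary observables.

\begin{The}
Under the assumptions of Proposition \ref{bip}, we have
\[
E_C(\sigma)\ge\sum_{\alpha:\,r_\alpha>0}\frac{r_\alpha^2}{h^2}\log_+\frac{r_\alpha}{4v_\alpha(\sigma)}.
\]
\end{The}
{\it Proof} :
Apply (\ref{EF}) to $\sigma^{\otimes k}$ with the $kn$ pairs belonging to the $k$ copies. Observables on different copies commute, so the same $h$ may be used, and the right hand side is multiplied by $k$. Divide by $k$ and let $k\to\infty$. \hfill\qed

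We close by showing that the quantities which enter our relations are all needed.

\begin{Rem}
In the example (\ref{example}) we have $h=1$ and $r\to1$, while the skew information is arbitrarily small for large $x$. So the entropy cannot be omitted. To see that $h$ cannot be omitted, let $0<t<1$ and
\[
\rho=\frac12\begin{pmatrix}1+t&0\\0&1-t\end{pmatrix},\qquad
A=\frac1{\sqrt{2t}}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
B=\frac1{\sqrt{2t}}\begin{pmatrix}0&-i\\i&0\end{pmatrix}.
\]
Then $r=1$ and $S(\rho)\le\log2$, but $I(\rho;A)=I(\rho;B)=(1-\sqrt{1-t^2})/(2t)\to0$ as $t\to0$. Finally, $h$ in (\ref{main}) cannot be replaced by the largest norm of a single commutator, as one sees by repeating the same pair $n$ times on the same space.

For one pair, Theorem \ref{two} determines the optimal bound, and it involves the first power of $r/h$. For many pairs we have not determined the best constant inside the logarithm of (\ref{main}), nor whether $r_\alpha^2/h^2$ can be replaced by $r_\alpha/h$.
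\end{Rem}

\end{document}
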